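# Shape-Constrained Density Ratios: Existence in Any Dimension and Polynomial Bounds for Active Set Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen, Mösching and Strähl showed that a log-convex density ratio on the real line has a unique, piecewise log-linear maximum likelihood estimator, and they bounded the error of an active set algorithm at termination. This paper strengthens both results. The estimator exists in every dimension, under a necessary and sufficient condition and without moment assumptions. It extends to arbitrary data distributions as a map which is weakly continuous and does not increase Hellinger distances. On the line, the error bound is replaced by one with optimal exponents. With suitably related tolerances, the algorithm converges geometrically, with inexact Newton searches and without a non-degeneracy assumption on the estimator. For typical samples and Gaussian or gamma reference distributions, accuracy $\varepsilon$ requires $n^{O(1)}\log(1/\varepsilon)$ iterations. For log-concave densities, the bound is polynomial and independent of $\varepsilon$.

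## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations whose average distribution has a density $e^\theta$ with respect to a known measure $M$. Dümbgen, Mösching and Strähl (2021), cited below as DMS, studied the maximum likelihood estimator $\hat\theta$ for real-valued data under two constraints.

**Setting 1: Log-concave densities.** Here $M$ is Lebesgue measure and $\theta$ is concave.

**Setting 2: Tail inflation.** Here $M$ is a reference distribution $P_o$, and $\theta$ is convex, possibly also isotonic.

DMS obtained two main results. In Setting 2, the estimator exists, is unique and is piecewise linear (their Lemmas 2.6 and 2.7). In both settings, the two stopping criteria of their algorithm control the log-likelihood $L$ through

$$
L(\hat\theta)-L(\theta)\ \le\ C_{\rm Newton}\sqrt{\delta_{\rm Newton}(\theta)}+C_{\rm Knot}\,\delta_{\rm Knot}(\theta) \tag{1}
$$

(their Lemma 3.1). This inequality does not say whether or when the algorithm stops.

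Multivariate existence results are known for log-concave densities (Cule et al., 2010) and for convex-transformed Lebesgue densities, including log-convex ones on an orthant (Seregin and Wellner, 2010). We prove such a result for Setting 2 and extend it to arbitrary data distributions. The analogous log-concave projection requires a finite first moment and is not weakly continuous (Dümbgen et al., 2011). Neither limitation arises here.

As to computation, Sommer-Simpson (2019) proved termination in the isotonic case for a variant which solves every restricted problem exactly. For related methods on spaces of measures, Flinth et al. (2021), Pieper and Walter (2021) and Bredies et al. (2024) obtained eventual linear convergence. They assume exact restricted solutions and a non-degenerate optimum, and their constants depend on that optimum. Classical active set methods can take exponentially many steps even in finite dimensions (De Loera et al., 2020; Disser and Mosis, 2026). For non-negative least squares, Fujishige et al. (2022) gave a method with a polynomial bound in terms of a condition measure.

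We analyse the algorithm of DMS itself, whose local search may discard useful knots and does not solve the restricted problem. Our bounds hold from the first iteration. In the standard examples they are polynomial in simple functions of the data.

**Outline of the paper.** Section 2 treats existence, uniqueness and stability in any dimension. Section 3 recalls the univariate algorithm, removes the square root from (1) and states the iteration bounds. Section 4 gives explicit cases and examples of sharpness. The proofs are in Section 5, and Appendix A contains technical details.

## 2 General considerations, existence and uniqueness

### 2.1 Parameter spaces and target functional

Let $\hat P=\sum_{i=1}^n w_i\delta_{x_i}$ with distinct points $x_i\in\mathbb R^d$ and probability weights $w_i>0$. If $d=1$, let $n\ge2$ and $x_1<\cdots<x_n$. The task is to maximize

$$
L(\theta):=\int\theta\,d\hat P-\int e^\theta\,dM+1
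$$

over a set $\Theta$. Write $P_\theta(dx):=e^{\theta(x)}M(dx)$, and call $\theta$ *normalized* if $P_\theta$ has mass one. If $L(\theta)$ is finite and $\theta$ is not normalized, then subtracting $\log\int e^\theta dM$ increases $L$. Thus all maximizers are normalized.

The first three settings are those of DMS.

**Setting 1.** $M$ is Lebesgue measure on $[x_1,x_n]$, and $\Theta$ consists of the continuous concave functions on this interval.

**Setting 2A.** $M=P_o$ is a continuous distribution with support $\mathbb R$, and $\{b:\int e^{bx}P_o(dx)<\infty\}$ is open. The set $\Theta$ consists of all convex functions on $\mathbb R$.

**Setting 2B.** This is like Setting 2A, but $P_o$ has support $[0,\infty)$, $x_1>0$, and the functions in $\Theta$ are constant on $(-\infty,0]$.

**Setting 2C.** $M=P_o$ is a distribution on $\mathbb R^d$ giving no mass to boundaries of convex sets. This covers all absolutely continuous distributions, and all continuous ones if $d=1$. For a given $d_o\in\{0,\ldots,d\}$, the set $\Theta$ consists of all convex functions $\mathbb R^d\to\mathbb R$ which are non-decreasing in the first $d_o$ coordinates. Equivalently, their subgradients lie in $\mathcal K:=[0,\infty)^{d_o}\times\mathbb R^{d-d_o}$.

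### 2.2 Existence and uniqueness of the estimator

In Setting 2C, let

$$
\Omega:=\bigl\{y\in\mathbb R^d:\ P_o\{x:b^\top(x-y)>0\}>0\ \text{ for all } b\in\mathcal K\setminus\{0\}\bigr\}.
$$

For $d_o=0$, this is the interior of the convex hull of the support of $P_o$.

**Theorem 2.1.** *In Setting 2C, $L$ is unbounded from above if some $x_i$ lies outside $\Omega$. Otherwise $L$ has a smallest maximizer $\hat\theta$, and every maximizer agrees with $\hat\theta$ on the supports of $P_o$ and $\hat P$.*

*Moreover, $\hat\theta=\max(\ell_1,\ldots,\ell_m)$ with $m\le n$ distinct affine functions. Every $x_i$ lies in one of the open cells $\mathcal X_j:=\{\ell_j>\ell_k\text{ for all }k\ne j\}$, and*

$$
P_{\hat\theta}(\mathcal X_j)=\hat P(\mathcal X_j)>0\qquad(1\le j\le m).
$$

*If the slope of $\ell_j$ is an interior point of $\{b\in\mathcal K:\int e^{b^\top x}P_o(dx)<\infty\}$, then also $\int_{\mathcal X_j}x\,P_{\hat\theta}(dx)=\int_{\mathcal X_j}x\,\hat P(dx)$.*

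In Settings 2A-B we have $\Omega=\mathbb R$, and we recover the structure found by DMS. Apart from a possible knot at $0$ in Setting 2B, all knots lie strictly between consecutive observations, with at most one in each gap.

### 2.3 Arbitrary data distributions

Define $\Theta(\Omega)$ like $\Theta$, but with functions on $\Omega$. If $\hat P$ is replaced by a distribution $Q$ with heavy tails, the supremum of $L$ may be infinite. We therefore look for a normalized $\theta\in\Theta(\Omega)$ such that

$$
\int e^{\eta-\theta}\,dQ\ \le\ \int e^\eta\,dP_o\qquad\text{for all }\eta\in\Theta(\Omega). \tag{2}
$$

By Jensen's inequality, $\int(\eta-\theta)\,dQ\le0$ for every normalized $\eta$, so $\theta$ maximizes the likelihood. Conditions like (2) characterize mixture estimators (Lindsay, 1983) and the numeraire of Larsson et al. (2025).

**Theorem 2.2.** *In Setting 2C, every distribution $Q$ on $\Omega$ admits a normalized solution $\theta$ of (2), and $\Pi(Q):=P_\theta$ is unique. The map $\Pi$ has the following properties.*

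*(a) If all $x_i$ lie in $\Omega$, then $\Pi(\hat P)=P_{\hat\theta}$.*

*(b) The Hellinger distance $H$ satisfies $H(\Pi(Q),\Pi(Q'))\le H(Q,Q')$.*

*(c) If $Q_k\to Q$ weakly on $\Omega$, then $\Pi(Q_k)\to\Pi(Q)$ in total variation.*

For an i.i.d. sample from any distribution $P$ on $\Omega$, it follows that $P_{\hat\theta}\to\Pi(P)$ in total variation almost surely. If $P$ belongs to the model, then $\Pi(P)=P$.

## 3 The active set strategy

This section concerns Settings 1, 2A and 2B.

### 3.1 The space of relevant functions

We use the following domains $\mathcal X$, sets $\mathcal D$ of possible knots, and kink functions $V_\tau$.

| Setting | $\mathcal X$ | $\mathcal D$ | $V_\tau(x)$ |
|---|---|---|---|
| 1 | $[x_1,x_n]$ | $\{x_2,\ldots,x_{n-1}\}$ | $-(x-\tau)^+$ |
| 2A | $\mathbb R$ | $(x_1,x_n)$ | $(x-\tau)^+$ |
| 2B | $[0,\infty)$ | $\{0\}\cup(x_1,x_n)$ | $(x-\tau)^+$ |

For $D\subset\mathcal D$, let $\mathbb V_D$ be spanned by the $V_\tau$ with $\tau\in D$, the constant $1$ and, except in Setting 2B, the function $x$. Put $\mathbb V:=\mathbb V_{\mathcal D}$. For $v\in\mathbb V$, let $\beta_\tau(v)$ be the coefficient of $V_\tau$, and let $D(v):=\{\tau:\beta_\tau(v)\ne0\}$ be the set of knots. Then $v\in\Theta$ if and only if all $\beta_\tau(v)\ge0$. By Lemmas 2.5–2.7 of DMS, $\hat\theta\in\mathbb V$.

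Write

$$
DL(\theta,v):=\int v\,d(\hat P-P_\theta),\qquad \|v\|_\theta^2:=\int v^2\,dP_\theta,\qquad G(\theta):=L(\hat\theta)-L(\theta).
$$

With $\psi(z):=e^z-1-z$,

$$
L(\theta+v)=L(\theta)+DL(\theta,v)-\int\psi(v)\,dP_\theta. \tag{3}
$$

For finite $D$, the *Newton direction* $u\in\mathbb V_D$ is defined by $\int uv\,dP_\theta=DL(\theta,v)$ for all $v\in\mathbb V_D$. Its length is

$$
\lambda(\theta,D):=\|u\|_\theta=\max\{DL(\theta,v):v\in\mathbb V_D,\ \|v\|_\theta\le1\}.
$$

Next we define a linear projection $I_\theta:\mathbb V\to\mathbb V_{D(\theta)}$. In Setting 1, it is interpolation at $D(\theta)\cup\{x_1,x_n\}$. In Settings 2A-B, view $v$ as a function on $\mathbb R$. If $D(\theta)\ne\emptyset$, then $I_\theta v$ agrees with $v$ on $D(\theta)$ and has the same slopes at $\pm\infty$. If $D(\theta)=\emptyset$, it is the affine function agreeing with $v$ near $-\infty$.

The functions $V_\tau-I_\theta V_\tau$ are the localised kink functions of DMS. Put

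$$
h_\theta(\tau):=DL(\theta,V_\tau),\qquad \tilde h_\theta(\tau):=DL(\theta,V_\tau-I_\theta V_\tau).
$$

Note that $\tilde h_\theta=0$ on $D(\theta)$. The two stopping criteria are

$$
\delta_{\rm Newton}(\theta):=\lambda(\theta,D(\theta))^2,\qquad \delta_{\rm Knot}(\theta):=\sup_{\tau\in\mathcal D}\tilde h_\theta(\tau)^+.
$$

### 3.2 The complete algorithm

Fix thresholds $\varepsilon_N,\varepsilon_K>0$. Arithmetic, integrals and one-dimensional maximizations are taken to be exact.

**Local search.** The input is a normalized $\theta\in\Theta\cap\mathbb V$ and a finite set $D\supset D(\theta)$.

1. Compute the Newton direction $u$ and $\lambda=\lambda(\theta,D)$. If $\lambda^2\le\varepsilon_N$, return $\theta$.
2. If $\beta_\tau(u)\le0$ for some $\tau\in D\setminus D(\theta)$, delete one such point from $D$ and go to step 1.
3. Otherwise make a *move*. Take the largest $s\in\{1,\frac12,\frac14,\ldots\}$ with $L(\theta+su)\ge L(\theta)+s\lambda^2/3$, and then the largest $t\in(0,s]$ with $\theta+tu\in\Theta$. Replace $\theta$ by the normalization of $\theta+tu$, replace $D$ by the new $D(\theta)$, and go to step 1.

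As in Section 3.6 of DMS, the test in step 1 uses the undamped direction.

**Starting point.** In Settings 2A and 2B, $\theta_0$ maximizes $L$ over $\mathbb V_\emptyset$ and $\Theta\cap\mathbb V_{\{0\}}$, respectively. In Setting 1, one starts from a normalized linear interpolant of the fitted Gaussian log-density, and $\theta_0$ is the result of a first local search.

**Pass $k=0,1,2,\ldots$** If $\delta_k:=\delta_{\rm Knot}(\theta_k)\le\varepsilon_K$, stop and return $\theta_k$. Otherwise, the knots of $\theta_k$ divide $\mathcal D\setminus D(\theta_k)$ into consecutive parts. Choose one maximizer of $\tilde h_{\theta_k}$ in each part on which its supremum exceeds $\max(\varepsilon_K,10^{-3}\delta_k)$. These *candidates* form a set $D_o$. A local search from $(\theta_k,D(\theta_k)\cup D_o)$ yields $\theta_{k+1}$.

### 3.3 Convergence

The first result improves (1) under the same assumptions.

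**Theorem 3.1.** *Let $\hat B:=\sum_\tau\beta_\tau(\hat\theta)$. For every $L_o\in\mathbb R$ there is a constant $C_o$ such that all $\theta\in\Theta\cap\mathbb V$ with $L(\theta)\ge L_o$ satisfy*

$$
G(\theta)\ \le\ C_o\,\delta_{\rm Newton}(\theta)+\hat B\,\delta_{\rm Knot}(\theta).
$$

Example 4.4 shows that neither the exponents nor the factor $\hat B$ can be improved.

For the iteration bounds, let $L_o$ be at most the initial value of $L$. Let $\Theta_o$ be the set of normalized $\theta\in\Theta\cap\mathbb V$ with $L(\theta)\ge L_o$, and put $\omega(x):=1+|x|$. Call $\kappa\ge\max(4,n,|x_1|,|x_n|)$ *admissible* if the following conditions hold for all $\theta\in\Theta_o$ and all $i$.

- **(K1)** $|\theta(x_1)|\le\kappa$, the function $\theta$ is $\kappa$-Lipschitz, and $\int e^{\omega/\kappa}dP_\theta\le\kappa$.
- **(K2)** In Setting 1, $w_i\ge1/\kappa$ and $x_{i+1}-x_i\ge1/\kappa$.
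- **(K3)** In Settings 2A-B, $P_\theta\ge{\rm Leb}/\kappa$ on $J:=[x_1-1/\kappa,x_n+1/\kappa]$, and $h_{\hat\theta}(x_i)\le-1/\kappa$.

Admissible numbers always exist in Setting 1. In Settings 2A-B they exist whenever $P_o$ dominates a positive multiple of Lebesgue measure on a neighbourhood of $[x_1,x_n]$; see Appendix A.1. In particular, $\hat\theta$ may have arbitrarily small changes of slope, and $h_{\hat\theta}$ may vanish at points which are not knots.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\kappa$ be admissible, $\varepsilon_K\le1$ and $\varepsilon_N\le\kappa^{-C}\varepsilon_K^2$. Then the algorithm terminates, and its output satisfies $G\le\kappa^C\varepsilon_K$.*

*(a) In Setting 1 there are at most $\kappa^C$ passes.*

*(b) In Settings 2A-B, all iterates satisfy*

$$
G(\theta_k)\le2\exp(-k/\kappa^C)\,G(\theta_0).
$$

*There are at most $\kappa^C\log(2/\varepsilon_K)$ passes. Each computes at most $\kappa^C\log\log(1/\varepsilon_N)$ Newton directions, with $\#D\le4n$.*

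We have not tried to make $C$ small, and the bounds are not meant to predict running times.

## 4 Examples

In the first three examples, $w_i=1/n$. The values of $\kappa$ are verified in Appendix A.1. Statements about random samples hold with probability tending to one, for thresholds as in Theorem 3.2.

**Example 4.1 (Log-concave densities).** Rescale the data so that $[x_1,x_n]=[0,1]$, and let $\Delta$ be the smallest spacing. Then $\kappa=3n^2/\Delta$ is admissible. A sample from a log-concave density has $\Delta\ge n^{-4}$. Hence there are $n^{O(1)}$ passes, however small the thresholds are.

**Example 4.2 (Gaussian reference).** In Setting 2A with $P_o=\mathcal N(0,1)$, let $R:=\max(1,|x_1|,|x_n|)$. Then $\kappa=n^2e^{cR^2}$ is admissible for an absolute constant $c$. A sample from a sub-Gaussian distribution has $R^2=O(\log n)$. Hence there are $n^{O(1)}\log(2/\varepsilon_K)$ passes.

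**Example 4.3 (Gamma reference).** In Setting 2B with $P_o={\rm Gamma}(\alpha,1)$, one may take $\kappa=\bigl(ne^{x_n}(1+1/x_1)\bigr)^{c(\alpha)}$. This is polynomial in $n$ for samples from $P_o$ or from scale mixtures of $P_o$ with scales in a compact subset of $(0,\infty)$.

**Example 4.4 (Sharpness of Theorem 3.1).** Let $P_o=\mathcal N(0,1)$ and $\hat P=(\delta_{-a}+\delta_a)/2$ with $a>\sqrt{2/\pi}$. The function $\theta\equiv0$ is not optimal, because $h_\theta(0)=a/2-1/\sqrt{2\pi}>0$. By symmetry and Theorem 2.1, $\hat\theta(x)=\alpha+b|x|$ with $b>0$, so $\hat B=2b$.

First take $\theta=\hat\theta-c$ with $c\downarrow0$. Then $\delta_{\rm Knot}(\theta)=0$, since $V_\tau\le I_\theta V_\tau$. Moreover, $\delta_{\rm Newton}(\theta)\sim c^2$ and $G(\theta)\sim c^2/2$. So the first exponent is optimal.

Next let $\eta_s(x)=\alpha_s+b_s\max(|x|,s)$ maximize $L$ over $\mathbb V_{\{-s,s\}}$. Then $\delta_{\rm Newton}(\eta_s)=0$, and $(\alpha_s,b_s)\to(\alpha,b)$ as $s\downarrow0$. On $(-a,a)$, the function $h_{\eta_s}$ is even and vanishes at $\pm s$, and $-h_{\eta_s}''$ is the Lebesgue density of $P_{\eta_s}$. With $p:=e^\alpha/\sqrt{2\pi}$, this gives $\delta_{\rm Knot}(\eta_s)\sim ps^2/2$. By (3),

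$$
G(\eta_s)\ \ge\ -2b_s\,h_{\hat\theta}(s)\ \sim\ bps^2\ \sim\ \hat B\,\delta_{\rm Knot}(\eta_s).
$$

**Example 4.5 (The thresholds).** In Example 4.4, let $a=\sqrt{2/\pi}+4\varepsilon_K$. Then $\theta_0\equiv0$, $\delta_{\rm Knot}(\theta_0)=2\varepsilon_K$ and $D_o=\{0\}$, while

$$
\lambda(\theta_0,\{0\})^2=\frac{16\varepsilon_K^2}{1-2/\pi}<45\varepsilon_K^2.
$$

If $\varepsilon_N\ge45\varepsilon_K^2$, every pass returns $\theta_0$, and the algorithm never stops. Thus a guarantee for all data requires $\varepsilon_N=O(\varepsilon_K^2)$. The simulations of DMS use thresholds of comparable size, which Theorem 3.2 does not cover.

## 5 Proofs

### 5.1 Existence, uniqueness and stability

A *tangent* of a convex function at $y$ is an affine minorant with equality at $y$. The following lemma controls tangents.

**Lemma 5.1.** *The set $\Omega$ is open and convex, and $P_o(\Omega)=1$. For each compact $A\subset\Omega$ there is an $\epsilon>0$ such that*

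$$
a+\epsilon|b|\le\log(1/\epsilon)
$$

*whenever $y\in A$, $b\in\mathcal K$ and $\int e^{a+b^\top(x-y)}P_o(dx)\le1$.*

**Proof.** The set $\Omega$ is an intersection of half-spaces. It contains the interior of the convex hull of the support of $P_o$, so it has mass one.

Since hyperplanes are null sets, $P_o\{x:b^\top(x-y)>\epsilon\}$ is continuous in $(y,b,\epsilon)$ for $|b|=1$. By compactness, for some $\epsilon\in(0,1)$ it exceeds $\epsilon$ for all unit vectors $b\in\mathcal K$ and all $y$ near $A$. Hence $\Omega$ is open, and the integral in the lemma is at least $\epsilon e^{a+\epsilon|b|}$. ∎

**Proof of Theorem 2.1.** If $x_i\notin\Omega$, there is a $b\in\mathcal K$ with $b^\top(x-x_i)<0$ for $P_o$-almost all $x$. For $t>0$, the functions $(t+s\,b^\top(x-x_i))^+$ satisfy $\liminf_{s\to\infty}L\ge w_it$. So $L$ is unbounded.

Now let all $x_i\in\Omega$. Like DMS, we pass to tangents at the observations. For affine functions $\ell^1,\ldots,\ell^n$ with slopes in $\mathcal K$, put

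$$
\Lambda(\ell^1,\ldots,\ell^n):=\sum_i w_i\ell^i(x_i)-\int\exp\bigl(\max_i\ell^i\bigr)\,dP_o+1.
$$

Always $\Lambda\le L(\max_i\ell^i)$. If each $\ell^i$ is a tangent of $\theta$ at $x_i$, then $L(\theta)\le\Lambda$. Hence $\sup\Lambda=\sup L\ge L(0)=0$.

Take a normalized maximizing sequence with $L\ge0$. By Lemma 5.1, its values at the $x_i$ are bounded above. Their weighted mean is non-negative, so they are bounded below too. The lemma then bounds the slopes of the tangents. By Fatou's lemma, any limit point of the tangents maximizes $\Lambda$, and their maximum maximizes $L$. By strict convexity of the exponential function, all maximizers agree $P_o$-almost everywhere, and hence on the support of $P_o$.

Let $\theta$ be any maximizer, and choose any tangents $\ell^i$ at the $x_i$. They maximize $\Lambda$, and $\hat\theta:=\max_i\ell^i\le\theta$ maximizes $L$. Let $\ell_1,\ldots,\ell_m$ be the distinct functions among them. Their cells cover $\mathbb R^d$ up to a null set.

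Add a constant $t$ to all $\ell^i$ which equal $\ell_j$, as in the variational construction of power diagrams (Aurenhammer et al., 1998). Differentiating $\Lambda$ at $t=0$ gives

$$
\sum_{i:\,\ell^i=\ell_j}w_i=P_{\hat\theta}(\mathcal X_j). \tag{4}
$$

Thus every cell has positive $P_o$-mass. Distinct affine functions agree only on a null set. Therefore $\ell_1,\ldots,\ell_m$ are exactly the affine functions which agree with $\theta$ on a set of positive mass. This family depends neither on $\theta$ nor on the chosen tangents. So $\hat\theta$ is the smallest maximizer, and $\theta(x_i)=\hat\theta(x_i)$ for all $i$.

In particular, every tangent of $\hat\theta$ at $x_i$ belongs to this finite family. The tangents at $x_i$ form a convex set, so there is only one. Hence $x_i$ lies in an open cell, and the left side of (4) equals $\hat P(\mathcal X_j)$.

The last assertion follows by adding $t\,c^\top x$, $c\in\mathbb R^d$, instead of $t$. The assumption on the slope makes this perturbation feasible and justifies differentiation under the integral. ∎

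**Proof of Theorem 2.2.** Passing to tangents shows that $\hat\theta$ also maximizes $L$ over $\Theta(\Omega)$. Sums of log-convex functions are log-convex, so $\log(e^{\hat\theta}+te^\eta)\in\Theta(\Omega)$ for $t\ge0$. If $\int e^\eta dP_o<\infty$, the right derivative of $L$ at $t=0$ gives (2) for $Q=\hat P$.

Next let normalized functions $\theta,\theta'$ solve (2) for $Q,Q'$. Apply the Cauchy–Schwarz inequality, and then (2) with $\eta=(\theta+\theta')/2$:

$$
\int\sqrt{dQ\,dQ'}\le\Bigl(\int e^{(\theta'-\theta)/2}dQ\int e^{(\theta-\theta')/2}dQ'\Bigr)^{1/2}\le\int\sqrt{dP_\theta\,dP_{\theta'}}.
$$

This proves (b). With $Q=Q'$ it proves uniqueness, and hence (a).

Finally, let $Q_k\to Q$ weakly, with normalized solutions $\theta_k$ for $Q_k$. By Lemma 5.1, the $\theta_k$ are uniformly bounded above on compact subsets of $\Omega$. Choose an open set $U$ with compact closure in $\Omega$ and $Q(U)>1/2$. For large $k$, (2) with $\eta=0$ yields a point $y_k\in U$ with $\theta_k(y_k)\ge-\log2$. The tangents at $y_k$ have bounded slopes by Lemma 5.1. So the $\theta_k$ are also uniformly bounded below on compact sets.

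By convexity, every subsequence has a further subsequence converging locally uniformly to some $\theta\in\Theta(\Omega)$. For continuous $\chi:\Omega\to[0,1]$ with compact support,

$$
\int\chi e^{\eta-\theta}dQ=\lim\int\chi e^{\eta-\theta_k}dQ_k\le\int e^\eta dP_o.
$$

Letting $\chi\uparrow1$ gives (2). Fatou's lemma gives $\int e^\theta dP_o\le1$, and (2) with $\eta=\theta$ gives the reverse inequality. By Scheffé's lemma, $P_{\theta_k}\to P_\theta$ in total variation along the subsequence.

Taking finitely supported $Q_k$ proves existence. Together with uniqueness, the same argument proves (c). ∎

### 5.2 The error bound

We use the following fact from DMS (Lemma 5.1 and the proof of Lemma 3.1). The functions $\theta\in\Theta\cap\mathbb V$ with $L(\theta)\ge L_o$ are uniformly bounded on $[x_1,x_n]$. In Settings 2A-B, their slopes lie in a compact subset of $\{b:\int e^{bx}P_o(dx)<\infty\}$.

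**Proof of Theorem 3.1.** Here $c,C>0$ denote constants not depending on $\theta$. Put

$$
v:=\hat\theta-\theta,\qquad A:=\mathcal X\cap[x_1-1,x_n+1],\qquad \nu^2:=\int_Av^2\,dM.
$$

By the fact above, $\|\omega\|_\theta\le C$ and $\int\psi(v)\,dP_\theta\ge c\nu^2$. Since $v-I_\theta v=\sum_\tau\beta_\tau(\hat\theta)(V_\tau-I_\theta V_\tau)$, identity (3) gives

$$
G(\theta)\le\sqrt{\delta_{\rm Newton}(\theta)}\,\|I_\theta v\|_\theta-c\nu^2+\hat B\,\delta_{\rm Knot}(\theta).
$$

It suffices to show $\|I_\theta v\|_\theta\le C\nu$ and then maximize over $\nu$. In Setting 1 this bound is clear, because $\mathbb V$ is finite-dimensional and interpolation does not increase the supremum norm.

In Settings 2A-B, $v$ is affine on both components of $\mathcal X\setminus(x_1,x_n)$. Its coefficients there are bounded by $C\nu$, whence $\|v\|_\theta\le C\nu$. This also settles the case $D(\theta)=\emptyset$.

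Otherwise, the knots of $\hat\theta$ divide $A$ into finitely many fixed intervals on which $v$ is concave. Split such an interval into seven equal parts. Each has positive mass, so the $j$-th part contains a point $y_j$ with $|v(y_j)|\le C\nu$. To the right of $y_3$, $v$ lies below its secant through $y_1,y_3$. To the left of $y_5$, it lies below its secant through $y_5,y_7$. Hence $v\le C\nu$ on $A$, and so $I_\theta v\le C\nu\omega$ on $\mathcal X$.

On the other hand, $v$ is convex on each component of $\mathbb R\setminus D(\theta)$, so $v\le I_\theta v$. Consequently $|I_\theta v|\le|v|+C\nu\omega$, which gives the required bound. ∎

### 5.3 Local searches

From now on, the assumptions of Theorem 3.2 are in force. We write $a\lesssim b$ if $a\le\kappa^cb$ for an absolute constant $c$. We write $a\ll b$ if $a\le\kappa^{-c}b$ for an absolute constant $c$ as large as the argument requires. Thus $\varepsilon_N\ll\varepsilon_K^2$. Put $\|v\|:=\sup_{\mathcal X}|v|/\omega$.

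**Norm estimates.** Let $\theta,\theta'\in\Theta_o$ and $v\in\mathbb V$. By (K1), $\int\omega^4e^{\omega/(2\kappa)}dP_\theta\lesssim1$. Likewise, $G(\theta)$, $\delta_{\rm Knot}(\theta)$, $\|V_\tau\|_\theta$ and $\|I_\theta V_\tau\|_\theta$ are all $\lesssim1$.

In Settings 2A-B, $v$ is affine on either side of $[x_1,x_n]$. By (K3), its coefficients there are $\lesssim(\int_Jv^2dP_\theta)^{1/2}$. Hence, in all settings,

$$
\int v^2\omega^2e^{\omega/(2\kappa)}\,dP_\theta\lesssim\|v\|_\theta^2. \tag{5}
$$

The same observation, (K1) and the inequality $\psi(z)\ge z^2/(2+|z|)$ give

$$
\int\psi(\theta'-\theta)\,dP_\theta\gtrsim\|\theta'-\theta\|_\theta^2. \tag{6}
$$

If $\|\theta'-\theta\|\le1/(4\kappa)$, then (5) implies

$$
\|v\|_\theta\lesssim\|v\|_{\theta'}\lesssim\|v\|_\theta,\qquad\|e^{\theta'-\theta}-1\|_\theta\lesssim\|\theta'-\theta\|_\theta. \tag{7}
$$

We also need the following property of a pair $(\theta,D)$:

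$$
\|v\|\lesssim\|v\|_\theta^{2/3}\quad\text{for all $2\kappa$-Lipschitz }v\in\mathbb V_D\text{ with }\|v\|_\theta\le1. \tag{8}
$$

In Settings 2A-B it always holds. Indeed, if $|v|$ takes the value $a$ in $[x_1,x_n]$, then $\|v\|_\theta^2\gtrsim a^2\min(a,1)$ by (K3).

**The iterates.** Write $h_k:=h_{\theta_k}$, $\tilde h_k:=\tilde h_{\theta_k}$, $G_k:=G(\theta_k)$ and $g_k:=G_k-G_{k+1}$. Since $\delta_{\rm Newton}(\theta_k)\le\varepsilon_N$, we have $|h_k-\tilde h_k|\lesssim\sqrt{\varepsilon_N}$ on $\mathcal D$. Thus, in every pass that is carried out,

$$
|h_k|\lesssim\sqrt{\varepsilon_N}\ll\delta_k\ \text{ on }D(\theta_k),\qquad h_k\gtrsim\delta_k\ \text{ on }D_o. \tag{9}
$$

In Settings 2A-B, $h_\theta$ is 1-Lipschitz with right derivative $\hat F-F_\theta$, where $\hat F,F_\theta$ are the distribution functions of $\hat P,P_\theta$. Away from the knots, $\partial_\tau I_\theta V_\tau$ is an element of $\mathbb V_{D(\theta)}$ with values in $[-1,0]$. Therefore

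$$
|(h_k-\tilde h_k)'|\le\sqrt{\varepsilon_N}\quad\text{on }(x_1,x_n)\setminus D(\theta_k). \tag{10}
$$

**Densities near knots in Setting 1.** Suppose that $\theta\in\Theta_o$ and $\tau\in\mathcal D$ satisfy $h_\theta(\tau)\ge-\kappa^{-2}/4$ and $|DL(\theta,x)|\le\kappa^{-2}/4$. By (K2), both $(x-\tau)^+$ and $(\tau-x)^+$ then have $P_\theta$-integral at least $\kappa^{-2}/2$. So $e^\theta\gtrsim1$ at some point on each side of $\tau$. By concavity and (K1), $e^\theta\gtrsim1$ on $[\tau-1/\kappa,\tau+1/\kappa]$. Each $v\in\mathbb V$ is affine on both halves of this interval, whence

$$
|v(\tau)|+|v'(\tau-)|+|v'(\tau+)|\lesssim\|v\|_\theta. \tag{11}
$$

By (9), this applies to $\theta_k$ and all $\tau\in D(\theta_k)\cup D_o$. Consequently, (8) holds during pass $k$ as long as $\|\theta-\theta_k\|\le1/(4\kappa)$.

**Lemma 5.2.** *All working sets satisfy $\#D\le4n$. In Settings 2A-B, each interval $[x_i,x_{i+1}]$ contains at most two knots of $\theta_k$.*

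**Proof.** Only Settings 2A-B need an argument. The function $\tilde h_k$ is 2-Lipschitz and vanishes at the knots, and distinct candidates are separated by a knot. By induction, the knots of every iterate are at least $\varepsilon_K/2$ apart.

Three knots in $[x_i,x_{i+1}]$ would define a hat function $\varphi\in\mathbb V_{D(\theta_k)}$ of height one which vanishes at all observations. Then

$$
\|\varphi\|_{\theta_k}^2\le DL(\theta_k,-\varphi)\le\sqrt{\varepsilon_N}\,\|\varphi\|_{\theta_k}.
$$

By (K3), this gives $\varepsilon_N\gtrsim\varepsilon_K$, a contradiction. Hence there are at most $2n-1$ knots and $2n$ candidates. ∎

**Lemma 5.3.** *There is a number $g_*\gtrsim1$ with the following property. Consider a move from $(\theta,D)$ to $\theta^+$ with gain $g:=L(\theta^+)-L(\theta)\le g_*$, and suppose that (8) holds. Then $\rho:=t\lambda$ satisfies*

$$
\rho^2\le3g,\qquad\|\theta^+-\theta\|_\theta\le2\rho,\qquad\|\theta^+-\theta\|\lesssim\rho^{2/3}.
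$$

*Moreover, either $D$ shrinks, or $t=1$ and $\lambda(\theta^+,D)\le\lambda^{3/2}\le\lambda/2$.*

**Proof.** By concavity and the choice of $s$, we have $g\ge t\lambda^2/3\ge\rho^2/3$. The function $tu$ differs from $\theta^+-\theta$ by a constant, so it is $2\kappa$-Lipschitz. By (8), $\|tu\|\lesssim\rho^{2/3}$.

From $\psi(z)\le z^2e^{|z|}/2$ and (5) we get

$$
\int\psi(v)\,dP_\theta\le\tfrac23\|v\|_\theta^2\qquad\text{if }v\in\mathbb V,\ \|v\|\ll1. \tag{12}
$$

Since $\int u\,dP_\theta=DL(\theta,1)=0$, we have $\theta^+=\theta+tu-c$ with

$$
0\le c=\log\Bigl(1+\int\psi(tu)\,dP_\theta\Bigr)\le\rho^2.
$$

This proves the three inequalities.

Suppose that $D$ does not shrink, so $t=s$. If $s\le1/2$, then (3) and (12) give

$$
L(\theta+2su)-L(\theta)\ge2s\lambda^2-\tfrac23(2s)^2\lambda^2\ge2s\lambda^2/3,
$$

contrary to the choice of $s$. Thus $t=1$. With $z:=u-c$, the definition of $u$ yields

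$$
DL(\theta^+,v)=\int v\,(c-\psi(z))\,dP_\theta\qquad(v\in\mathbb V_D).
$$

By (5) and (7),

$$
\lambda(\theta^+,D)\lesssim c+\|z\|\,\|z\|_\theta\lesssim\lambda^{5/3}.
$$

The claim follows if $g_*$ is small enough. ∎

In Settings 2A-B, a local search has $\lesssim1$ steps which shrink $D$ or gain more than $g_*$. By Lemma 5.3, the other steps form blocks of length $O(\log\log(1/\varepsilon_N))$. This proves the bound on Newton directions in Theorem 3.2(b).

In Setting 1, $\mathbb V$ is finite-dimensional and $\Theta_o$ is bounded. So (8) holds on all of $\Theta_o$ with some finite constant. The same argument then shows that every local search terminates.

**Lemma 5.4.** *There is a number $g_{**}\gtrsim1$ such that, if $g_k\le g_{**}$, every function $\theta$ visited in pass $k$ satisfies*

$$
\|e^{\theta-\theta_k}-1\|_{\theta_k}\lesssim\sqrt{g_k}. \tag{13}
$$

*Furthermore, every pass that is carried out has gain $g_k\gtrsim\delta_k^2$.*

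**Proof.** Lemma 5.3 applies as long as $\|\theta-\theta_k\|\le1/(4\kappa)$. The moves made from such functions form at most $4n+1$ groups with constant $D$. Within a group, each $\rho$ is at most half the preceding one. Hence

$$
\sum\rho\lesssim\sqrt{g_k},\qquad\sum\rho^{2/3}\lesssim g_k^{1/3}.
$$

For small $g_{**}$, the second bound shows inductively that $\|\theta-\theta_k\|\le1/(4\kappa)$ throughout the pass. The first bound and (7) give (13).

For the last claim we make quantitative an observation of DMS, namely that not all candidates can be discarded. Since $\delta_k\lesssim1$, we may assume $g_k\le g_{**}$. Suppose that $\sigma:=\sqrt{g_k}+\sqrt{\varepsilon_N}\ll\delta_k$. By (7), (9) and (13), throughout the pass

$$
|DL(\theta,v)|\lesssim\sigma\|v\|_\theta\ \text{ for }v\in\mathbb V_{D(\theta_k)},\qquad h_\theta\gtrsim\delta_k\ \text{ on }D_o.
$$

While $D\cap D_o\ne\emptyset$, it follows that $\lambda\gtrsim\delta_k\gg\sigma$, so the search does not stop. Write

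$$
u=v+\sum_{\tau\in D\cap D_o}\beta_\tau(u)V_\tau,\qquad v\in\mathbb V_{D(\theta_k)}.
$$

Suppose that all these coefficients are non-positive, with sum $-B$. Then $\|v\|_\theta\lesssim\lambda+B$, and for an absolute constant $c$,

$$
\lambda^2=DL(\theta,u)\le\kappa^c\sigma(\lambda+B)-\kappa^{-c}\delta_kB\le\kappa^c\sigma\lambda.
$$

This contradicts $\lambda\gg\sigma$. So some candidate has a positive coefficient, and it stays in $D$ after step 2 or step 3. The search would therefore never stop, which is impossible. ∎

### 5.4 The number of passes

**Lemma 5.5.** *Let $\theta^*\in\Theta_o$ and $B:=\sum_{\tau\notin D(\theta_k)}\beta_\tau(\theta^*)$. Then*

$$
L(\theta^*)-L(\theta_k)\lesssim B(\delta_k+\sqrt{\varepsilon_N})+\varepsilon_N.
$$

*In particular, $G_k\lesssim\max(\delta_k,\varepsilon_K)$.*

**Proof.** Split $v:=\theta^*-\theta_k$ into $\sum_{\tau\notin D(\theta_k)}\beta_\tau(\theta^*)V_\tau$ and an element of $\mathbb V_{D(\theta_k)}$. This gives

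$$
DL(\theta_k,v)\le\sqrt{\varepsilon_N}\,\|v\|_{\theta_k}+\kappa^cB(\delta_k+\sqrt{\varepsilon_N}).
$$

Now use (3) and (6), and maximize over $\|v\|_{\theta_k}$. For $\theta^*=\hat\theta$ we have $B\le2\kappa$. ∎

In Settings 2A-B, there is a number $G_*$ with $1\lesssim G_*\le g_{**}$ such that

$$
G_k\le G_*\quad\Longrightarrow\quad|\tau-x_i|\ge1/(2\kappa)\ \text{ for all }\tau\in D(\theta_k)\cup D_o\text{ and all }i. \tag{14}
$$

Indeed, optimality of $\hat\theta$, (3) and (6) give $\|\theta_k-\hat\theta\|_{\hat\theta}^2\lesssim G_k$. For small $G_*$, (7) and (8) then give $|h_k-h_{\hat\theta}|\lesssim\sqrt{G_k}$ on $\mathcal D$. By (9), $h_{\hat\theta}\ge-1/(2\kappa)$ at all knots and candidates. Now (14) follows from (K3), since $h_{\hat\theta}$ is 1-Lipschitz.

We group the possible knots into at most $n$ *slots*. In Setting 1, these are the singletons in $\mathcal D$. In Settings 2A-B, they are the intervals $(x_i,x_{i+1})$, together with $\{0\}$ in Setting 2B. Call pass $k$ an *exchange* if there is a slot in which the knot sets of $\theta_k$ and $\theta_{k+1}$ are both nonempty but differ.

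The next lemma adapts the proximity principle of Tardos (1986), also used by Fujishige et al. (2022): enough numerical progress settles one combinatorial decision permanently.

**Lemma 5.6.** *There is an integer $N\lesssim1$ such that any run of consecutive passes without an exchange has length at most $N$. In Settings 2A-B, the run is assumed to start with $G_k\le G_*$.*

**Proof.** Let the run lead from $\theta_p$ to $\theta_q$, where $q>p$. Put $S:=\bigcup_{k=p}^qD(\theta_k)$. By (K1) and Fatou's lemma, $L$ has a maximizer $\theta^*$ on $\Theta\cap\mathbb V_S$, and $\theta^*\in\Theta_o$. Put $\Gamma_k:=L(\theta^*)-L(\theta_k)\ge0$.

Let $E$ be the set of slots which are empty for at least one of $\theta_p,\ldots,\theta_q$. In every other slot, the knots remain unchanged during the run. Let $b$ be the largest total coefficient of $\theta^*$ in a slot from $E$, with $b:=0$ if $E=\emptyset$.

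All points of $S\setminus D(\theta_k)$ lie in slots from $E$. So Lemmas 5.4 and 5.5 give, for $p\le k<q$,

$$
\delta_k^2\lesssim\Gamma_k-\Gamma_{k+1}\le\Gamma_k\lesssim b\,\delta_k+\varepsilon_N.
$$

As $\varepsilon_N\ll\delta_k^2$, the last term can be dropped. Hence $b>0$ and $\Gamma_k-\Gamma_{k+1}\gtrsim\Gamma_k^2/b^2$. Summing the increments of $1/\Gamma_k$ yields

$$
\Gamma_{p+j}\lesssim b^2/j\qquad(1\le j\le q-p). \tag{15}
$$

Fix a slot in $E$ with total coefficient $b$, and suppose that it is empty for $\theta_k$. Then the slope of $v:=\theta^*-\theta_k$ changes by $\pm b$ across this slot. We claim that $b\lesssim\|v\|_{\theta^*}$.

In Setting 1, this follows from (11), because $DL(\theta^*,\cdot)$ vanishes on $\mathbb V_{D(\theta^*)}$. In Settings 2A-B, $v$ is affine within distance $1/(2\kappa)$ of each observation, by (14). Hence (K3) gives $|v'(x_i)|\lesssim\|v\|_{\theta^*}$ for all $i$. This proves the claim, since $b$ equals $v'(x_{i+1})-v'(x_i)$ for some $i$, or $v'(x_1)$ for the slot $\{0\}$.

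By optimality of $\theta^*$, (3) and (6),

$$
\Gamma_k\gtrsim\|v\|_{\theta^*}^2\gtrsim b^2.
$$

Comparison with (15) shows that $k<p+N_o$ for an integer $N_o\lesssim1$. Thus, after the first $N_o$ passes, the rest of the run has a strictly smaller set $E$. Repeating the argument gives $q-p\le nN_o$. ∎

**Proof of Theorem 3.2.** The bound for the output follows from Lemma 5.5. In Setting 1 there are no exchanges, so Lemma 5.6 proves (a).

For (b), put $W:=(2n+1)(N+1)$. We show that any $W$ consecutive passes multiply $G$ by at most $1-\gamma$, for some $\gamma\gtrsim1$ with $\gamma\le1/2$.

Let the first of these passes have index $p$. If $G_p>G_*$, then $g_p\gtrsim\delta_p^2\gtrsim G_p^2\gtrsim G_p$, and we are done. So assume that $G_p\le G_*$ and, for a contradiction, that $G_{p+W}>(1-\gamma)G_p$. All indices below lie between $p$ and $p+W$.

*Candidates remain almost stationary.* By (13),

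$$
\sup|F_{\theta_j}-F_{\theta_k}|\lesssim W\sqrt{\gamma G_p}.
$$

A candidate $\tau_o\ne0$ of pass $k$ is not an observation, by (14), so $\tilde h_k'(\tau_o)=0$. With (10), every such candidate satisfies

$$
|h_j'(\tau_o)|\le\zeta:=\kappa^cW\sqrt{\gamma G_p}+\sqrt{\varepsilon_N}\qquad\text{for all }j. \tag{16}
$$

In each of the $W$ passes, $\delta_k\gtrsim G_k\ge G_p/2$. Since $W\lesssim1$, we may choose $\gamma\gtrsim1$ so small that

$$
\zeta^2+\sqrt{\varepsilon_N}\ll\delta_k. \tag{17}
$$

Fix a slot $(x_i,x_{i+1})$. For $y,z$ in this slot, (K3) gives

$$
h_j(z)\le h_j(y)+h_j'(y)(z-y)-\frac{(z-y)^2}{2\kappa}. \tag{18}
$$

This has three consequences.

*(i) A pass has at most one candidate in the slot.* Two candidates would enclose a knot. By concavity, $h_k\gtrsim\delta_k$ at that knot, contrary to (9).

*(ii) While the slot contains a knot introduced in one of these $W$ passes, it receives no candidate.* Apply (18) with $y$ equal to that knot. By (9) and (16), $h_k\lesssim\sqrt{\varepsilon_N}+\zeta^2$ on the whole slot. By (9) and (17), this excludes a candidate.

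*(iii) If a candidate $\tau_o$ in the slot is retained, all previous knots in the slot are removed.* Suppose that a knot $\tau$ of $\theta_k$ in the slot and $\tau_o$ are both knots of $\theta_{k+1}$. Then $|h_{k+1}|\lesssim\sqrt{\varepsilon_N}$ at both points. Inequality (18), with $j=k+1$ and $y=\tau_o$, gives

$$
(\tau-\tau_o)^2\lesssim\zeta^2+\sqrt{\varepsilon_N}.
$$

Since $|h_k'-h_{k+1}'|\le\zeta$, it follows that

$$
h_k(\tau_o)-h_k(\tau)\lesssim\sqrt{\varepsilon_N}+\zeta|\tau-\tau_o|\lesssim\zeta^2+\sqrt{\varepsilon_N}.
$$

This contradicts (9) and (17).

*Counting exchanges.* Initially the slot has at most two knots, by Lemma 5.2. Until a candidate is retained there, it can only lose knots, which causes at most one exchange. The first retained candidate causes at most one more. By (i)–(iii), the slot afterwards has at most one knot and must become empty before it receives another. So it causes no further exchange. The slot $\{0\}$ causes none.

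Hence at most $2n$ of the $W$ passes are exchanges. Lemma 5.6 gives $W\le2n+(2n+1)N$, a contradiction.

We conclude that

$$
G_k\le(1-\gamma)^{\lfloor k/W\rfloor}G_0\le2e^{-\gamma k/W}G_0.
$$

Whenever pass $k$ is carried out, $G_k\ge g_k\gtrsim\varepsilon_K^2$. Since $G_0\lesssim1$, there are $\lesssim\log(2/\varepsilon_K)$ passes. ∎

## A Technical details

### A.1 Admissible constants

The fact quoted in Section 5.2 gives (K1) for large $\kappa$. It also gives the first part of (K3) if $P_o$ dominates a positive multiple of Lebesgue measure near $[x_1,x_n]$.

For the second part of (K3), optimality gives $h_{\hat\theta}\le0$ on $\mathcal X$. If $s>0$ and $x_i-s\in\mathcal X$, taking a second difference of $h_{\hat\theta}$ yields

$$
-2h_{\hat\theta}(x_i)\ \ge\ \int(s-|x-x_i|)^+\,d(\hat P-P_{\hat\theta})\ \ge\ s\bigl(w_i-P_{\hat\theta}[x_i-s,x_i+s]\bigr). \tag{19}
$$

The right side is positive for small $s$.

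**Details for Example 4.1.** The empirical variance is at least $1/(2n)$. So the initial interpolant has range at most $n$, and we may take $L_o=-n$.

Let $\theta\in\Theta_o$ have maximum $s$ and range $r>0$. Concavity gives $1\ge e^s(1-e^{-r})/r\ge e^s/(1+r)$, whence $s\le\sqrt r$. The minimum is attained at $x_1$ or $x_n$. Therefore $-n\le L(\theta)\le\sqrt r-r/n$, and so $r\le3n^2$.

A normalized function on $[0,1]$ has a zero. Hence $|\theta|\le3n^2$, and all slopes are bounded by $3n^2/\Delta$. This proves (K1) and (K2).

**Details for Example 4.2.** Take $L_o=0$. A tangent $\ell$ of $\theta\in\Theta_o$ with slope $b$ has $\int e^\ell dP_o\le1$, so

$$
\ell(x)\le bx-b^2/2\le x^2/2. \tag{20}
$$

Some observation has $\theta(x_i)\ge0$. The tangents there have $|b|\le2R$, and so $\theta\ge-4R^2$ on $[-R,R]$. Applying (20) again shows that all slopes are bounded by $4R$. This gives (K1) and the first part of (K3) for $\kappa=n^2e^{cR^2}$.

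By (20), the Lebesgue density of $P_{\hat\theta}$ is at most $1/\sqrt{2\pi}$. Thus (19) with $s=1/(2n)$ gives $h_{\hat\theta}(x_i)\le-1/(8n^2)$.

**Details for Example 4.3.** Take $L_o=0$. Each $\theta\in\Theta_o$ satisfies $\theta(0)\le0\le\theta(x_n)$. If $b<1$ is its largest slope, then $b(x-x_n)\le\theta(x)\le bx$. Normalization gives $e^{-x_n}(1-b)^{-\alpha}\le1$, and therefore

$$
-x_n\le\theta(x)\le(1-e^{-x_n/\alpha})\,x\qquad(x\ge0).
$$

With $T:=ne^{x_n}(1+1/x_1)$, this proves (K1) for a sufficiently large power of $T$. It also places the Lebesgue density of $P_\theta$ on $[x_1/2,x_n+1]$ between $T^{-c}$ and $T^c$, where $c$ depends only on $\alpha$. Now (K3) follows from (19) with $s=\min\bigl(x_1/2,\,T^{-c}/(4n)\bigr)$.

### A.2 Existence of the candidates

In Settings 2A-B, the suprema defining the candidates are attained. The function $\tilde h_k$ is continuous and vanishes at the knots, so only the endpoints $x_1$ and $x_n$ need attention.

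Always $h_k(x_n)<0$. In Setting 2A, $h_k(x_1)\le DL(\theta_k,x)\lesssim\sqrt{\varepsilon_N}$. In Setting 2B, $h_k$ decreases on $[0,x_1]$, so $h_k(x_1)\lesssim\sqrt{\varepsilon_N}$ if $0$ is a knot. In all these cases, $\tilde h_k<\varepsilon_K$ near the endpoint.

If $0$ is not a knot in Setting 2B, then $h_k-\tilde h_k$ is constant on the leftmost part, which contains $0$. Hence $\tilde h_k(0)\ge\tilde h_k(x_1+)$, and the supremum on that part is attained as well.
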